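\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{Star-convex polynomials on polyhedra:\\ polynomial-time minimization and Frank--Wolfe rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization of a star-convex polynomial over a rational polyhedron, which may be unbounded. We prove that some minimizer has singly exponential norm, and that an $\varepsilon$-optimal point can be computed in time polynomial in the input length and $\log(1/\varepsilon)$, with the degree as part of the input. This extends a theorem of Slot, Steurer and Wiedmer, which requires convexity on the whole space. For each fixed degree, both conclusions hold as soon as the sublevel sets are star-shaped about a common point, although stationary points need not be optimal in that case. Finally, a star-convex polynomial of degree $d$ on a polytope satisfies an error bound with the sharp exponent $d$. As a consequence, the Frank--Wolfe algorithm with away steps converges at the rate $\mathcal{O}(k^{-d/(d-2)})$, and linearly for $d=2$.
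\end{abstract}

\section{Introduction}

Frank and Wolfe~\cite{FW} designed their algorithm for quadratic polynomials on polyhedra. Convex quadratic programs were later shown to be solvable in polynomial time~\cite{KTK}. For convex polynomials of higher degree this was proved only recently, by Slot, Steurer and Wiedmer~\cite{SSW}, in answer to a question of Nesterov. The obstacle was the size of the solution, since already the quartic
\begin{equation}\label{eq:chain}
(x_1-2)^2+(x_2-x_1^2)^2+\dots+(x_n-x_{n-1}^2)^2
\end{equation}
has its only minimizer at a point with $x_n=2^{2^{n-1}}$. In another direction, D\'iaz Mill\'an, Ferreira and Ugon~\cite{DFU} proved that the Frank--Wolfe algorithm keeps its $\mathcal{O}(1/k)$ rate for the star-convex functions of Nesterov and Polyak~\cite{NP}. Their notion is relative to the feasible set, and their examples include the non-convex polynomial $s^2t^2+s^2+t^2$ and homogeneous functions. Their bounds involve the diameter of the feasible set, so an unbounded problem must first be restricted to a compact set; see also~\cite{DLU}.

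These examples lead us to the problem
\[
\min_{x\in\C}f(x),
\]
where $\C$ is a polyhedron and $f$ is a polynomial that is star-convex in $\C$. We ask whether such polynomials are as tractable as convex ones. Can the minimizers be as remote as in~\eqref{eq:chain}? Can the problem be solved in polynomial time from its coefficients alone? Is $1/k$ still the right rate for Frank--Wolfe methods? We obtain the following answers.
\begin{itemize}
\item[(a)] Some minimizer has singly exponential norm, and the problem can be solved to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. The degree is part of the input, and star-convexity with respect to one minimizer suffices (Theorems~\ref{th:bound} and~\ref{th:P}).
\item[(b)] For each fixed degree, the same holds if the sublevel sets of $f$ in $\C$ are merely star-shaped about a common point (same theorems).
\item[(c)] On a polytope, a star-convex polynomial of degree $d$ grows at least like the $d$-th power of the distance to its minimizers. This yields Frank--Wolfe rates faster than $1/k$ (Theorems~\ref{th:EB} and~\ref{th:FW}).
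\end{itemize}

The closest result to (a) is that of~\cite{SSW}. It assumes convexity on all of $\R^n$, and also detects unboundedness, whereas our hypotheses include the existence of a minimizer. Its proof splits $f$ into a linear function and a polynomial in possibly fewer variables that has a strongly convex minorant. No such splitting exists for $s^2t^2$, which is covered by (a). We use Markov's inequality along the rays from a minimizer instead. An estimate of a similar kind for convex polynomials appears in~\cite[Lemma~5]{ACZ} and is used in~\cite{SSW}. As far as we know, the bound in (a) is new even for polynomials that are convex only on $\C$.

When a ball containing a minimizer is given, star-convex functions can be minimized by the ellipsoid method, as shown by Lee and Valiant~\cite{LV} and by Anagnostides, Farina, Sandholm and Zhang~\cite{AFSZ}. Thus the new part of (a) is the bound, while (b) also needs a new algorithm. The hypothesis in (b) is the Minty condition for $\nabla f$. Under this condition the method of~\cite{AFSZ} finds an approximately stationary point, which may be far from optimal. We find an approximate global minimizer. Ellipsoid cuts for the smaller class of quasiconvex polynomials can be found in~\cite{HK}. Concerning (c), error bounds for convex polynomials were studied in~\cite{Yang,Li}, and the explicit exponent in~\cite{Li} is $(d-1)^n+1$. The passage from an error bound to Frank--Wolfe rates follows known arguments~\cite{LJ,BS,KdP}.

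Section~\ref{sec:prel} collects the classical tools that we use. Section~\ref{sec:star} deals with the geometry of star-convex polynomials, and Section~\ref{sec:problem} bounds the size of their minimizers. The polynomial-time algorithm is given in Section~\ref{sec:ell} and the Frank--Wolfe rates in Section~\ref{sec:FW}. Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:prel}

The Euclidean norm is denoted by $\|\cdot\|$. We write $\nabla^kf(x)[u^{k-1},w]$ for the derivative of $f$ at $x$ taken $k-1$ times along $u$ and once along $w$. We begin with the inequalities of Markov and Chebyshev; see~\cite[Section~5.1]{BE}.

\begin{proposition}\label{pr:markov}
Let $p$ be a real univariate polynomial of degree at most $d$, and let $T>0$.
\begin{itemize}
\item[(i)] If $p([0,T])$ lies in an interval of length $H$, then $|p'|\le d^2H/T$ on $[0,T]$.
\item[(ii)] If $|p|\le H$ on $[0,T]$, then $|p(s)|\le(4s/T)^dH$ for all $s\ge T$.
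\end{itemize}
\end{proposition}

For $r\ge1$ put
\[
\Delta_r:=\Big\{\tau\in\R^r_+:\ \sum_i\tau_i\le1\Big\},\qquad
\Lambda:=\Delta_r\cap\tfrac1d\mathbb{Z}^r,\qquad
N:=|\Lambda|=\binom{r+d}{d},\qquad \kappa:=N(2dr)^d.
\]

\begin{lemma}\label{le:interp}
Every polynomial $p$ of degree at most $d$ on $\R^r$ satisfies $|p(\tau)|\le\kappa(1+\|\tau\|_\infty)^d\max_\Lambda|p|$ for all $\tau\in\R^r$.
\end{lemma}
\begin{proof}
Let $\tau_0:=1-\sum_{i\ge1}\tau_i$. The Lagrange basis of $\Lambda$ consists of the $N$ polynomials $\prod_{i=0}^r\binom{d\tau_i}{\alpha_i}$ with $\alpha_0+\dots+\alpha_r=d$. Each is a product of $d$ factors $(d\tau_i-j)/(j+1)$ with $0\le j<d$, and each factor has absolute value at most $2dr(1+\|\tau\|_\infty)$.
\end{proof}

Next we recall Hoffman's bound~\cite{Hoffman}. The estimate of its constant follows from~\cite[Theorem~10.5]{Schrijver} and Cramer's rule.

\begin{proposition}\label{pr:hoffman}
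For every real matrix $M$ with $n$ columns there is $H>0$ with the following property. If $a$ is a real vector and $Mx\ge a$ is feasible, then for every $y\in\R^n$ it has a solution $x$ with $\|x-y\|\le H\|(a-My)_+\|_\infty$. If the entries of $M$ are rationals of bit length at most $s$, then one can take $H\le2^{\poly(n,s)}$, whatever the number of rows.
\end{proposition}

Linear programs and Euclidean projections onto rational polyhedra can be computed exactly in polynomial time~\cite{Schrijver,KTK}. We use the central-cut ellipsoid method in the following form; see~\cite[Theorem~3.2.1]{GLS}.

\begin{proposition}\label{pr:ell}
Let $0<\rho\le\bar R$ be rational, and suppose that a polynomial-time routine assigns a nonzero rational vector $a(x)$ to each rational $x\in\R^n$. In polynomial time, the ellipsoid method calls the routine at points $x^1,\dots,x^m$ such that the set
\[
\{y:\ \|y\|\le\bar R,\ \ a(x^i)^T(y-x^i)\le0,\ i=1,\dots,m\}
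\]
contains no ball of radius $\rho$.
\end{proposition}

\section{Star-Convex Polynomials}\label{sec:star}

From now on $f$ is a polynomial, $d:=\max\{2,\deg f\}$, and $\C\subset\R^n$ is closed and convex. We assume that the set $X^*$ of minimizers of $f$ on $\C$ is non-empty, and we denote the minimum by $f^*$.

\begin{definition}
For $\theta\in\{0,1\}$, consider the closed set
\[
Z_\theta:=\big\{z\in X^*:\ \nabla f(x)^T(x-z)\ge\theta\,(f(x)-f^*)\ \text{ for all }x\in\C\big\}.
\]
The points of $Z_0$ are called \emph{centers}, and those of $Z_1\subset Z_0$ \emph{strong centers}. As in~\cite{NP,DFU}, $f$ is \emph{star-convex} in $\C$ if $f(\lambda z+(1-\lambda)x)\le\lambda f^*+(1-\lambda)f(x)$ for all $z\in X^*$, $x\in\C$ and $\lambda\in[0,1]$.
\end{definition}

Differentiating at $\lambda=0$ shows that star-convexity implies $Z_1=X^*$; see~\cite[Proposition~3.8]{DFU}. A point $z\in\C$ is a center exactly when $f$ is nondecreasing along every segment of $\C$ that starts at $z$. Equivalently, all non-empty sublevel sets of $f$ in $\C$ are star-shaped about $z$.

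\begin{example}\label{ex:forms}
Let $z\in\C$ and $f(x)=\sum_{j=1}^dq_j(x-z)$, where $q_j$ is a form of degree $j$ that is nonnegative on $\C-z$. Euler's identity gives $\nabla f(x)^T(x-z)=\sum_jj\,q_j(x-z)\ge f(x)$, so $z$ is a strong center. This covers $s^2t^2+s^2+t^2$ and $s^2t^2$.
\end{example}

\begin{example}\label{ex:cubic}
If $f$ is quasiconvex on $\C$, then every minimizer is a center. For instance, $t^3$ on $[-1,1]$ has the center $-1$. It also has the non-optimal stationary point $0$, and hence no strong center.
\end{example}

Star-convexity bounds the radial derivative from below. For polynomials there is a matching upper bound, so that Euler's identity holds up to a factor depending only on the degree.

\begin{proposition}\label{pr:euler}
If $z$ is a center, then $0\le\nabla f(x)^T(x-z)\le d^2(f(x)-f^*)$ for all $x\in\C$.
\end{proposition}
\begin{proof}
The polynomial $p(t)=f(z+t(x-z))$ maps $[0,1]$ into $[f^*,f(x)]$. Apply Proposition~\ref{pr:markov}(i) at $t=1$.
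\end{proof}

The other half of Proposition~\ref{pr:markov} controls the growth of $f$ near $X^*$.

\begin{theorem}\label{th:EB}
Let $\C$ be a polytope. Assume that every minimizer is a center, as is the case when $f$ is star-convex in $\C$. Then there is $\mu>0$ such that
\[
f(x)-f^*\ge\mu\,\dist(x,X^*)^d,\qquad\forall x\in\C.
\]
\end{theorem}
\begin{proof}
We may assume that $X^*\ne\C$. Since $f$ is monotone on the segment joining two minimizers, $X^*$ is convex. A polynomial that is constant on a convex set is constant on its affine hull. Hence $X^*=\{x\in\C:\pi(x)=0\}$, where $\pi$ is an affine map whose zero set is $\aff X^*$.

Cut $\C$ into finitely many polytopes according to the signs of the coordinates of $\pi$. On each of them $\|\pi\|_1$ is affine. Let $\delta$ be the smallest positive value of $\|\pi\|_1$ at a vertex of one of these polytopes. By compactness,
\[
m:=\min\{f(y)-f^*:\ y\in\C,\ \|\pi(y)\|_1\ge\delta\}>0.
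\]
Take $x\in\C\setminus X^*$ and write it as a convex combination of the vertices of a piece that contains it. Grouping the vertices inside and outside $X^*$ gives $x=z+t(y-z)$ with $z\in X^*$, $y\in\C$, $\|\pi(y)\|_1\ge\delta$ and $t\in(0,1]$. Because $z$ is a center, $p(s):=f(z+s(y-z))-f^*$ satisfies $0\le p\le p(t)$ on $[0,t]$. Proposition~\ref{pr:markov}(ii) yields
\[
m\le p(1)\le(4/t)^d\,(f(x)-f^*).
\]
As $\dist(x,X^*)\le t\diam(\C)$, we can take $\mu=m/(4\diam(\C))^d$.
\end{proof}

The function $t^d$ on $[0,1]$ shows that the exponent is sharp. Our next example shows that neither hypothesis can be dropped. In particular, it matters here that the definition in~\cite{NP,DFU} involves all minimizers.

\begin{example}
Consider the quartic form
\[
f(x_0,\dots,x_n)=\sum_{i=1}^{n-1}(x_0x_{i+1}-x_i^2)^2+x_n^4,
\]
whose zero set is the $x_0$-axis. At $x(s):=(1,s,s^2,s^4,\dots,s^{2^{n-1}})$ its value is $s^{2^{n+1}}$. On the cube $[-1,1]^{n+1}$ the origin is a strong center, but $\dist(x(s),X^*)\ge s$. So no exponent below $2^{n+1}$ is valid. On the ball $\{x:\|x\|^2\le2x_1\}$ the origin is the only minimizer, so $f$ is star-convex there. This ball contains $s\,x(s)$ for $0<s\le1/2$, and again no exponent below $2^{n+1}$ is valid.
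\end{example}

\section{The optimization problem}\label{sec:problem}

In this section and the next, we study the problem
\begin{equation}\label{eq:main}
\min_{x\in\C}f(x),\qquad\C=\{x\in\R^n:\ Ax\ge b\},
\end{equation}
where $A$, $b$ and the coefficients of $f$ are rational. As in~\cite{SSW}, $f$ is given by its nonzero monomials, with coefficients in binary and exponents in unary. The total input length is denoted by $\sigma\ge n+d$. We work under one of the following assumptions, neither of which has to be verified by our algorithm.
\begin{itemize}
\item[{\bf(A)}] $f$ has a strong center in $\C$.
\item[{\bf(B)}] $f$ has a center in $\C$, and $d$ is a fixed constant.
\end{itemize}
Every star-convex polynomial satisfies {\bf(A)}. Under {\bf(A)} the polynomials denoted by $\poly$ are universal, while under {\bf(B)} they may depend on $d$.

A rational number or vector is called \emph{short} if its bit length is at most $\poly(\sigma)$. The letter $c$ stands for a positive quantity bounded by $2^{\poly(\sigma)}$, which may change from one occurrence to the next. For example, $f$ and all its derivatives are bounded at $x$ by $c(1+\|x\|)^d$. The recession cone of $\C$ is $K:=\{w:Aw\ge0\}$.

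We need two lemmas. The finite sets and matrices in them may be exponentially large, but they are never computed.

\begin{lemma}\label{le:test}
Let $P\subset\R^n$ be a non-empty polyhedron defined by finitely many inequalities with short coefficients. There is a non-empty finite set $Y(P)\subset P$ of short points such that every polynomial of degree at most $d$ that vanishes on $Y(P)$ vanishes on $\aff P$.
\end{lemma}
\begin{proof}
By~\cite[Theorem~10.2]{Schrijver}, $P=\conv V+\cone U$ for finite sets $V,U$ of short vectors, regardless of the number of inequalities. Choose a simplex with vertices in $V\cup(V+U)$ that spans $\aff P$. If it is a point, take that point. Otherwise, take the image of $\Lambda$ under an affine bijection of $\Delta_r$ onto this simplex, and use Lemma~\ref{le:interp}.
\end{proof}

\begin{lemma}\label{le:shorten}
Let $B$ be a matrix with short entries such that $t\mapsto f(x+tw)$ is affine for all $x\in\C$ and $w\in K\cap\ker B$. Then for every $z\in Z_\theta$ there is $z'\in Z_\theta$ with $\|z'\|\le c(1+\|Bz\|_\infty)$.
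\end{lemma}
\begin{proof}
The system $b\le Ax\le Az$, $Bx=Bz$ has the solution $z$. Since $Az\ge b$, the origin violates each of its constraints by at most $\max\{\|b\|_\infty,\|Bz\|_\infty\}$. By Proposition~\ref{pr:hoffman}, there is a solution $z'$ whose norm satisfies the stated bound. We have $z'\in\C$ and $w:=z-z'\in K\cap\ker B$.

For $x\in\C$, the affine function $t\mapsto f(x+tw)$ is bounded below on $[0,\infty)$, and so $\nabla f(x)^Tw\ge0$. It follows that $f(z')=f(z)-\nabla f(z)^Tw\le f^*$, and that $\nabla f(x)^T(x-z')\ge\nabla f(x)^T(x-z)$ for all $x\in\C$. Therefore $z'\in Z_\theta$.
\end{proof}

The next proof shows that a very remote center must lie almost along a recession direction in which $f$ is affine. Lemma~\ref{le:shorten} then produces a smaller center.

\begin{theorem}\label{th:bound}
Under {\bf(A)} there is a strong center of norm at most $2^{\poly(\sigma)}$. Under {\bf(B)} there is a center of norm at most $2^{\poly(\sigma)}$.
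\end{theorem}
\begin{proof}
Let $z$ be a point of least norm in $Z_1$ under {\bf(A)}, and in $Z_0$ under {\bf(B)}. We may assume that $R:=\|z\|\ge1$.

\emph{Assume {\bf(A)}.} Let $y\in Y(\C)$ and $u\in Y(K)$. Since $z$ is a strong center,
\[
-f^*\le-f(y)+\nabla f(y)^T(y-z)\le cR.
\]
For $0\le t\le R^{1/d}$, the point $x=y+tu$ lies in $\C$. The polynomials $f(x)$ and $\nabla f(x)^Tx$ have degree at most $d$, so both are at most $cR$ in absolute value at this point. Proposition~\ref{pr:euler} now gives
\[
|\nabla f(y+tu)^Tz|\le|\nabla f(x)^Tx|+d^2(f(x)-f^*)\le cR,\qquad0\le t\le R^{1/d}.
\]
Applying Proposition~\ref{pr:markov}(i) to the polynomial $t\mapsto\nabla f(y+tu)^Tz$ at $t=0$, we obtain
\[
|u^T\nabla^2f(y)z|\le cR^{1-1/d}.
\]
Let $B$ be the matrix with rows $u^T\nabla^2f(y)$, for $y\in Y(\C)$ and $u\in Y(K)$, and let $w\in K\cap\ker B$. By Lemma~\ref{le:test}, used once in each variable, $u^T\nabla^2f(x)w=0$ for all $u\in K$ and $x\in\aff\C$. Taking $u=w$ shows that $B$ satisfies the hypothesis of Lemma~\ref{le:shorten}. The minimality of $R$ then gives $R\le cR^{1-1/d}$. Hence $R\le c^d\le2^{\poly(\sigma)}$.

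\emph{Assume {\bf(B)}.} The linear lower bound on $f^*$ is no longer available, so we lower the degree one unit at a time. We claim that for $k=d,d-1,\dots,1$ there are a matrix $B_k$ with short entries and a number $\delta_k\in(0,1]$, depending only on $d$ and $k$, such that
\begin{itemize}
\item[(i)] $t\mapsto f(x+tw)$ has degree at most $k$ for all $x\in\C$ and $w\in K_k:=K\cap\ker B_k$;
\item[(ii)] $\|B_kz\|_\infty\le cR^{1-\delta_k}$.
\end{itemize}
For $k=1$, the claim and Lemma~\ref{le:shorten} give $R\le cR^{1-\delta_1}$, which proves the theorem.

For $k=d$ take $B_d=0$ and $\delta_d=1$. Suppose that the claim holds for some $k\ge2$, and write $\delta=\delta_k$. Proposition~\ref{pr:hoffman}, applied to the system $Aw\ge0$, $B_kw=0$ and the point $z$, gives
\[
z=Rv+e,\qquad v\in K_k,\quad\|e\|\le cR^{1-\delta},\quad\|v\|\le c.
\]
Since $z$ is a center, $R\,\nabla f(x)^Tv\le\nabla f(x)^T(x-e)$ on $\C$. Thus
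\begin{equation}\label{eq:slope}
\nabla f(x)^Tv\le c(1+\|x\|)^dR^{-\delta},\qquad\forall x\in\C.
\end{equation}
Let $y\in Y(\C)$ and $w\in K_k$. By (i), the Taylor expansion of $f(y+w)$ at $y$ stops at order $k$. Its term of order $k$ is nonnegative, because $f(y+tw)$ is bounded below for $t\ge0$. Consequently,
\begin{equation}\label{eq:two}
-c(1+\|w\|)^{k-1}\le f(y+w)\le c(1+\|w\|)^k.
\end{equation}
Put $T:=R^{\delta/(d+1)}$ and $M:=T^{1-1/k}$, so that $1\le M\le T$ and $M^k=T^{k-1}$. For $u\in Y(K_k)$, consider $\psi(s,t):=f(y+su+tv)$ on $[0,M]\times[0,T]$. From~\eqref{eq:slope} and~\eqref{eq:two},
\[
-cM^k=-cT^{k-1}\le\psi(s,t)\le\psi(s,0)+cT^{d+1}R^{-\delta}\le cM^k.
\]
We apply Proposition~\ref{pr:markov}(i) once in $t$ and $k-1$ times in $s$, and find
\[
\big|\nabla^kf(y)[u^{k-1},v]\big|=\big|\partial_s^{k-1}\partial_t\psi(0,0)\big|\le\frac{cM^k}{M^{k-1}T}=cT^{-1/k}.
\]
With $\delta_{k-1}:=\delta/(k(d+1))$, this implies $|\nabla^kf(y)[u^{k-1},z]|\le cR^{1-\delta_{k-1}}$.

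Form $B_{k-1}$ by appending to $B_k$ the rows $\nabla^kf(y)[u^{k-1},\cdot\,]$, for $y\in Y(\C)$ and $u\in Y(K_k)$. Then (ii) holds for $k-1$. If $w\in K_{k-1}$, Lemma~\ref{le:test} gives $\nabla^kf(x)[u^{k-1},w]=0$ for all $x\in\C$ and $u\in K_k$, and the choice $u=w$ proves (i) for $k-1$. Bit lengths grow polynomially at each of the at most $d$ steps, so all entries remain short.
\end{proof}

Polyhedrality cannot be replaced by convexity in Theorem~\ref{th:bound}. This is shown by Khachiyan's classical example, in which $x_n$ is minimized subject to $x_1\ge2$ and $x_{i+1}\ge x_i^2$.

\section{Ellipsoid algorithm}\label{sec:ell}

By Theorem~\ref{th:bound}, we can compute from $\sigma$ an integer $R\le2^{\poly(\sigma)}$ such that the polytope $Q:=\C\cap[-R,R]^n$ contains a center $z$, which is strong under {\bf(A)}. We may assume that $r:=\dim Q\ge1$. Let $D,G\ge1$ be short upper bounds for $\diam(Q)$ and $\max_Q\|\nabla f\|$, and fix a rational $\varepsilon\in(0,1]$.

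As in~\cite{AFSZ}, we rely on cuts that separate with a margin. Given a rational $x\in Q$, we want a vector $g$ such that
\begin{equation}\label{eq:cut}
f(x)\le f^*+\varepsilon\qquad\text{or}\qquad g^T(x-z)\ge\eta,
\end{equation}
where $\eta>0$ does not depend on $x$. Under {\bf(A)} we can take $g=\nabla f(x)$ and $\eta=\varepsilon$. Under {\bf(B)} this fails, by Example~\ref{ex:cubic}. We therefore sum the gradients over a simplex on which $f$ is almost constant, after enlarging the simplex as far as a linear program allows. Averaged gradients are also used in~\cite{LV}, with Gaussian weights and under star-convexity.

By linear programming, compute affinely independent vertices $v_0,\dots,v_r$ of $Q$. Compute also a short $V\in(0,1]$ with $V\le\vol(\conv\{v_0,\dots,v_r\})/(r+1)$, where $\vol$ is the $r$-dimensional volume. With $N$, $\Lambda$ and $\kappa$ as in Section~\ref{sec:prel} and an integer $\Theta\ge3$, set
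\[
\beta:=5d^2N,\quad\eta:=\Theta^{-d-1},\quad V_0:=V\Big(\frac{\eta}{GD}\Big)^r,\quad
\nu:=\min\Big\{\frac{\eta}{G\Theta},\frac{V_0}{D^{r-1}}\Big\},\quad J:=\log_2\frac{D^r}{V_0}.
\]
Since $J\le\poly(\sigma)+r(d+1)\log_2\Theta$, we can choose $\Theta\le c/\varepsilon$ such that
\begin{equation}\label{eq:Theta}
(3\cdot5^d\kappa\beta+1)J\le\Theta,\qquad2^d\kappa\beta\le\varepsilon\Theta.
\end{equation}
The following procedure maintains a matrix $E=[e_1,\dots,e_r]$ and the simplex $S=x+E\Delta_r\subset Q$.

\medskip\hrule
\begin{algorithm}\label{alg:cut}{\bf Cut at a rational point $x\in Q$}
\begin{description}
\item[Step 0.] \emph{Initial simplex:} Renumber the $v_i$ so that the barycentric coordinate of $x$ at $v_0$ is at least $1/(r+1)$. Set $e_i:=\frac{\eta}{GD}(v_i-x)$ for $i=1,\dots,r$.
\item[Step 1.] \emph{Search for a flat direction:} By solving $2r$ linear programs, find a maximizer $\tau$ of $\|\tau\|_\infty$ on the polytope
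\[
\mathcal{T}:=\big\{\tau\in\R^r:\ x+E\tau\in Q,\ \ |\nabla f(y)^TE\tau|\le\beta\eta\ \text{ for all }y\in x+E\Lambda\big\}.
\]
\item[Step 2.] \emph{Stopping test:} If $\|\tau\|_\infty\le\Theta$, return $g:=\sum_{y\in x+E\Lambda}\nabla f(y)$.
\item[Step 3.] \emph{Enlargement:} Choose $i$ with $|\tau_i|=\|\tau\|_\infty$, and put $p:=x+3E\tau/\|\tau\|_\infty$. Round $p$ to a nearest point of $(\nu/n)\mathbb{Z}^n$, and let $\tilde p$ be the projection of that point onto $Q$. Replace $e_i$ by $\tilde p-x$ and go to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule\medskip

\begin{lemma}\label{le:cut}
Under {\bf(B)}, Algorithm~\ref{alg:cut} stops in time polynomial in $\sigma$, $\log(1/\varepsilon)$ and the length of $x$. Its output satisfies~\eqref{eq:cut} and $\|g\|\le NG$.
\end{lemma}
\begin{proof}
After Step~0 we have $S\subset Q$, $\vol S\ge V_0$ and $|f-f(x)|\le\eta$ on $S$. Consider an execution of Step~3 with $S\subset Q$ and $\vol S\ge V_0$. Since $\|\tau\|_\infty>3$, the point $p$ lies in $Q$. Projections are nonexpansive, so $\|\tilde p-p\|\le\nu$. The new simplex is again contained in $Q$.

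We first check that the volume at least doubles. The distance from any column of $E$ to the span of the others is at least $V_0/D^{r-1}\ge\nu$. Hence $\tilde p-p=E\tau'$ with $\|\tau'\|_\infty\le1$. The coefficient of $e_i$ in $\tilde p-x$ therefore has absolute value at least $2$, as required. Since $\vol S\le D^r$ always, Step~3 is executed at most $J$ times.

Next we control the variation of $f$. A point of the new simplex has the form $y+s(\tilde p-x)$, where $y\in S$, $s\in[0,1]$ and $y+s(p-x)\in Q$. Replacing $\tilde p$ by $p$ changes the value of $f$ by at most $G\nu\le\eta/\Theta$. The segment from $y$ to $y+s(p-x)$ consists of points $x+E\xi$ with $\|\xi\|_\infty\le4$. As $\tau\in\mathcal{T}$ and $\|\tau\|_\infty>\Theta$, Lemma~\ref{le:interp} gives at these points
\[
|\nabla f(x+E\xi)^T(p-x)|\le3\cdot5^d\kappa\beta\eta/\Theta.
\]
Thus each execution of Step~3 increases $\max_S|f-f(x)|$ by at most $(3\cdot5^d\kappa\beta+1)\eta/\Theta$. By~\eqref{eq:Theta}, the final simplex satisfies $|f-f(x)|\le2\eta$ on $S$.

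We now prove~\eqref{eq:cut}. For $y\in x+E\Lambda$, Proposition~\ref{pr:markov}(i) on the segment from $x$ to $y$ gives $|\nabla f(y)^T(y-x)|\le4d^2\eta$. Since $z$ is a center,
\[
a_y:=\nabla f(y)^T(x-z)=\nabla f(y)^T(y-z)-\nabla f(y)^T(y-x)\ge-4d^2\eta.
\]
Suppose that $g^T(x-z)=\sum_ya_y<\eta$. Then $|a_y|\le\beta\eta$ for each of the $N$ points $y$. Writing $z=x+E\zeta$, this says that $\zeta\in\mathcal{T}$, and the stopping test gives $\|\zeta\|_\infty\le\Theta$. Apply Lemma~\ref{le:interp} to $\xi\mapsto\nabla f(x+E\xi)^T(z-x)$ and integrate from $x$ to $z$. By~\eqref{eq:Theta}, we obtain
\[
f(x)-f^*\le\kappa(1+\Theta)^d\beta\eta\le2^d\kappa\beta/\Theta\le\varepsilon.
\]

The bound on $\|g\|$ is immediate. Finally, $N\le(n+1)^d$, and the rounding makes the length of every $\tilde p$ polynomial in $\sigma$ and $\log(1/\varepsilon)$, independently of the earlier iterations. So each of the at most $J+1$ iterations takes polynomial time.
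\end{proof}

\begin{theorem}\label{th:P}
Assume {\bf(A)} or {\bf(B)}. A rational point $x\in\C$ with $f(x)\le f^*+\varepsilon$ can be computed deterministically, in the Turing model, in time polynomial in $\sigma$ and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ is a power of $1/2$. In both cases we have a polynomial-time procedure that returns $g$ satisfying~\eqref{eq:cut} and $\|g\|\le\Gamma$. Here $\Gamma=G$ under {\bf(A)} and $\Gamma=NG$ under {\bf(B)}. Put $\rho:=\eta/(3\Gamma)$ and $\bar R:=nR+1$.

We use Proposition~\ref{pr:ell} with the following routine. Given $x$, compute and record its projection $\bar x$ onto $Q$. If $\|x-\bar x\|>\rho$, set $a(x):=x-\bar x$. Otherwise, let $a(x)$ be the vector $g$ computed at $\bar x$. Should $g$ vanish, $\bar x$ is $\varepsilon$-optimal by~\eqref{eq:cut}, and we stop. At the end we return the recorded point with the smallest value of $f$.

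Suppose that no recorded point is $\varepsilon$-optimal, and let $\|y-z\|\le\rho$. For a cut $a=a(x)$ of the first kind, $a^T(z-\bar x)\le0$, and so $a^T(y-x)\le\rho\|a\|-\|a\|^2<0$. For a cut of the second kind, \eqref{eq:cut} gives $a^T(y-x)\le-\eta+2\Gamma\rho<0$. Also $\|y\|\le\bar R$. Thus the ball of radius $\rho$ about $z$ survives all the cuts, which contradicts Proposition~\ref{pr:ell}.
\end{proof}

\section{Frank--Wolfe algorithm}\label{sec:FW}

We now return to the setting of~\cite{DFU}. Let $\C$ be a polytope, not necessarily rational, and let $L>0$ be a Lipschitz constant of $\nabla f$ on $\C$. The duality gap at $x$ is $|\omega(x)|$, where $\omega(x):=\min_{u\in\C}\nabla f(x)^T(u-x)$. We use the Lipschitz-based stepsize, with or without Wolfe's away steps~\cite{GM}. The iterate is stored as a convex combination $x^k=\sum_v\alpha_vv$ of vertices of $\C$.

\medskip\hrule
\begin{algorithm}\label{alg:FW}{\bf Frank--Wolfe algorithm with optional away steps}
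\begin{description}
\item[Step 0.] \emph{Start:} Take a vertex $x^0$ of $\C$ and set $k:=0$.
\item[Step 1.] \emph{Vertices:} Find a vertex $p^k$ minimizing $\nabla f(x^k)^Tv$, and a vertex $q^k$ maximizing it among those with $\alpha_v>0$. If $\omega(x^k)=0$, stop.
\item[Step 2.] \emph{Direction:} Set $u^k:=p^k-x^k$ and $\bar\lambda:=1$. If away steps are allowed and $\nabla f(x^k)^T(q^k-x^k)>|\omega(x^k)|$, set instead $u^k:=x^k-q^k$ and $\bar\lambda:=\alpha_{q^k}/(1-\alpha_{q^k})$.
\item[Step 3.] \emph{Update:} With $\gamma_k:=-\nabla f(x^k)^Tu^k$, set
\[
\lambda_k:=\min\Big\{\bar\lambda,\frac{\gamma_k}{L\|u^k\|^2}\Big\},\qquad x^{k+1}:=x^k+\lambda_ku^k.
\]
Update the weights accordingly, increase $k$ by one and go to {\bf Step 1}.
\end{description}
\end{algorithm}
\hrule\medskip

Under star-convexity the algorithm can stop only at a minimizer, so we assume that it generates an infinite sequence. The constants below depend on $f$, $\C$ and $L$.

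\begin{theorem}\label{th:FW}
Let the polynomial $f$ be star-convex in the polytope $\C$. Assume that away steps are allowed, or that $X^*$ meets the relative interior of $\C$. If $d\ge3$, then
\begin{itemize}
\item[(i)] $f(x^k)-f^*=\mathcal{O}\big(k^{-d/(d-2)}\big)$;
\item[(ii)] $\min_{\ell\le k}|\omega(x^\ell)|=\mathcal{O}\big(k^{-(d-1)/(d-2)}\big)$.
\end{itemize}
If $d=2$, both quantities converge to zero at a linear rate.
\end{theorem}
\begin{proof}
Write $h_k:=f(x^k)-f^*$ and $g:=\nabla f(x^k)$, and let $z$ be the minimizer nearest to $x^k$. Star-convexity gives $h_k\le g^T(x^k-z)$. We claim that, for some $H$ independent of $k$,
\begin{equation}\label{eq:scal}
h_k\le H\gamma_k\|x^k-z\|.
\end{equation}
Suppose first that away steps are allowed. Proposition~\ref{pr:hoffman} gives convex weights $\alpha'$ with $\sum_v\alpha'_vv=z$ and $\|\alpha-\alpha'\|_1\le H'\|x^k-z\|$, where $H'$ depends only on $\C$. Since $g^T(v-p^k)\ge0$ for every vertex $v$,
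\[
g^T(x^k-z)=\sum_v(\alpha_v-\alpha'_v)\,g^T(v-p^k)\le\|\alpha-\alpha'\|_1\,g^T(q^k-p^k)\le2H'\gamma_k\|x^k-z\|.
\]
Suppose instead that $\C$ contains a relative ball of radius $\rho$ about $z_0\in X^*$. Let $\bar g$ be the projection of $g$ onto the direction space of $\C$. Then $\gamma_k\ge|\omega(x^k)|\ge g^T(x^k-z_0)+\rho\|\bar g\|\ge\rho\|\bar g\|$, while $h_k\le\|\bar g\|\,\|x^k-z\|$. This proves~\eqref{eq:scal} in both cases. Together with Theorem~\ref{th:EB}, it gives $\gamma_k\ge\mu^{1/d}H^{-1}h_k^{1-1/d}$.

The Lipschitz continuity of $\nabla f$ and the choice of $\lambda_k$ yield $h_{k+1}\le h_k-\lambda_k\gamma_k/2$. Call a step \emph{good} unless it is an away step with $\lambda_k=\bar\lambda$. A step that is not good removes a vertex from the support of $\alpha$, and a good step adds at most one. Hence at least $k/2$ of the first $k$ steps are good. At a good step, $\lambda_k\ge\min\{1,\gamma_k/(L\diam(\C)^2)\}$. As the $\gamma_k$ are bounded, there are $a,a'>0$ such that every good step satisfies
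\begin{equation}\label{eq:rec}
h_k-h_{k+1}\ge a\gamma_k^2\ge a'h_k^{2-2/d}.
\end{equation}
For $d=2$ this is a contraction. For $d\ge3$, put $s:=1-2/d$. The convexity of $t\mapsto t^{-s}$ and~\eqref{eq:rec} give $h_{k+1}^{-s}\ge h_k^{-s}+sa'$ at good steps. Therefore $h_k\le(sa'k/2)^{-1/s}$, which is (i).

At least $k/4$ of the steps $\ell$ with $\lfloor k/4\rfloor\le\ell<k$ are good. Summing~\eqref{eq:rec} over them and using $|\omega(x^\ell)|\le\gamma_\ell$, we get $\min_{\ell\le k}|\omega(x^\ell)|^2\le4h_{\lfloor k/4\rfloor}/(ak)$. This proves the assertions on the gap.
\end{proof}

Both exponents are attained for every even $d\ge4$. Indeed, take $f(t)=t^d$ on $[-1,1]$, with $x^0=1$ and $L=d(d-1)$. Then $x^{k+1}=x^k-(x^k)^{d-1}/(d-1)$, so $x^k$ is of exact order $k^{-1/(d-2)}$, and $|\omega(x^k)|=d(x^k)^{d-1}(1+x^k)$.

\section{Conclusions}\label{sec:concl}

Polynomial-time minimization of polynomials over polyhedra does not require convexity. Star-convexity about one unknown minimizer is enough in every degree, and star-shaped sublevel sets are enough in each fixed degree. On polytopes, star-convexity about all minimizers also forces growth of order $d$, which improves the $\mathcal{O}(1/k)$ rate of~\cite{DFU} when away steps are used or some minimizer lies in the relative interior. We have not determined whether Theorems~\ref{th:bound} and~\ref{th:P} remain true for star-shaped sublevel sets when the degree is part of the input.

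\end{document}
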